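\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\def\dtv{d_{\mathrm{TV}}}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\ale{\mathrm{ALE}}
\def\mD{\mathcal{D}}
\def\mJ{\mathcal{J}}
\def\tp{\tilde p}
\def\tq{\tilde q}
\def\tm{\tilde m}
\def\eps{\varepsilon}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{On the Robustness of Accumulated Local Effects without the Lipschitz Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robustness of ALE without the Lipschitz Assumption}
\institute{}
\maketitle

\begin{abstract}
We determine how far a perturbation of the data can move accumulated local effects (ALE). The bound of Baniecki, Casalicchio, Bischl and Biecek requires a Lipschitz model, and its authors asked for this assumption to be removed. We find the best constant in their bound for every model, including trees, and for any number of explained features. For models with integrable local effects, we also compute the exact worst case when only the joint distributions are close. Our main result asks nothing of the model except that it is bounded by $B$. Between log-concave distributions at total variation distance $\eps$, the ALE of a feature over its interquartile range changes by $O(B\sqrt{(1+\mJ)\eps})$, where $\mJ$ is a conditional Fisher information and the constant is independent of the dimension. For Gaussian data, $1+\mJ$ is the variance inflation factor, and a decision tree attains this rate.
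\end{abstract}

\section{Introduction}

Partial dependence~\cite{friedman} and accumulated local effects (ALE)~\cite{apley} summarize how a black-box model responds to a feature. Both are averages over the data, so a shifted or poisoned dataset can change the explanation of an unchanged model~\cite{fooling}. ALE is the usual choice when features are dependent, and it is often applied to tree ensembles.

In~\cite{source}, Baniecki, Casalicchio, Bischl and Biecek bound such changes by the total variation distance $\dtv$. For partial dependence, they need only a bounded model. For ALE they need more. Let $f$ be $L$-Lipschitz, let the effect of one feature be accumulated from $a$ to $x$, and let $q_z,\tq_z$ be the conditional densities of the other features under the original density $p$ and the perturbed density $\tp$. They prove~\cite[Section~4.1]{source}
\begin{equation}\label{eq:source}
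 \big|\ale(f,p)-\ale(f,\tp)\big|\le 2L\,(x-a)\,\max_z \dtv(q_z,\tq_z).
\end{equation}
This says nothing about trees, for which $L=\infty$. Moreover, the maximum can equal $1$ after an arbitrarily small share of the data is altered. Removing the Lipschitz assumption, and understanding the role of interactions and feature dependence, are left open in~\cite{source}. We therefore ask:
\begin{quote}
\emph{What governs the robustness of accumulated local effects when the model need not be Lipschitz?}
\end{quote}

Our answer has three parts.
\begin{enumerate}
\item For \emph{every model} and any number of explained features, the best constant in~\eqref{eq:source} is an explicit quantity $V(f)$, which we call the interaction variation (Theorem~\ref{th:constant}). It is at most $2L(x-a)$ in the setting of~\eqref{eq:source}, finite for tree ensembles, and zero for additive models.
\item For a perturbation of the \emph{joint distribution} of size $\eps$, we compute the exact worst case for each model with integrable local effects and each marginal of the explained features (Theorem~\ref{th:joint}). It tends to zero with $\eps$.
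\item For log-concave data, we bound the change for \emph{all bounded models} at once (Theorem~\ref{th:main}, our main result). The bound involves neither the size of the model nor the number of features. It is optimal in both the perturbation size and the feature dependence (Theorem~\ref{th:lower}), and it yields the minimax error under arbitrary poisoning (Corollary~\ref{cor:poison}). The proof rests on a dimension-free inequality for derivatives of log-concave densities (Lemma~\ref{lem:gradient}).
\end{enumerate}

\section{Related work}

\subsection{Global feature effects and their robustness}

ALE was introduced in~\cite{apley}, where non-differentiable models are handled through limits of finite differences. The heterogeneity of local effects is used to choose bins in~\cite{rhale} and to detect interactions in~\cite{gadget}. In~\cite{heiss}, the authors decompose the sampling error of ALE and relate its variance to interactions. Our $V(f)$ is a worst-case counterpart of these heterogeneity measures.

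On the adversarial side, \cite{fooling} attacks partial dependence by data poisoning, and \cite{lin} gives guarantees for local attributions. The closest work is~\cite{source}, and we know of no later sharpening of~\eqref{eq:source}. The upper bound in Theorem~\ref{th:constant} refines the argument given there. The worst case of a single expectation over a total variation ball is known~\cite{jiang}, which settles the case of partial dependence. Theorem~\ref{th:joint} concerns an integral of conditional expectations, which is not linear in the distribution. Bounds in the opposite direction, from conditional to joint distributions, appear in~\cite{abate}.

\subsection{Stability of derivatives and log-concave densities}

Moving a derivative from the model to the density is a classical device in average derivative estimation~\cite{stoker}. It turns our question into one about derivatives of two nearby densities. The Landau--Kolmogorov inequality in $L^1$~\cite{stein} would require second derivatives of both, which excludes even a truncated Gaussian. Convexity is known to substitute for smoothness: gradients of uniformly close convex functions are close on average, with constants depending on the domain or the dimension~\cite{chazal,delalande}. We borrow this principle, and combine it with an inequality of Krugova~\cite{krugova} to obtain an absolute constant. Other comparisons of distances between log-concave measures are given in~\cite{meckes}. Corollary~\ref{cor:poison} uses the minimum distance argument of Donoho and Liu~\cite{donoho}.

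\section{Notation and definition of accumulated local effects}

Split the feature vector in $\bbR^d$ into the explained features $Z=\mathbf X_s$ and the others $W=\mathbf X_{\bar s}$, where $1\le|s|<d$. For a joint density $p(z,w)$, write $m(z)=\int p(z,w)\,dw$ and $q_z(w)=q(z,w)=p(z,w)/m(z)$. A tilde marks the same objects for the perturbed density $\tp$. Effects are accumulated over a box $R=[a,x]\subset\bbR^{|s|}$, on which $m$ and $\tm$ are assumed positive almost everywhere (a.e.).

We put $\dtv(u,\tilde u)=\frac12\|u-\tilde u\|_1$ and $\osc g=\esssup g-\essinf g$. Subtracting from $g$ the midpoint of its range shows that, for densities $u,\tilde u$,
\begin{equation}\label{eq:osc}
 \Big|\int g\,(u-\tilde u)\Big|\le \osc g\cdot\dtv(u,\tilde u).
\end{equation}

For a box $C\subset R$, the \emph{increment} $\Delta_Cf(w)$ is the alternating sum of $f(\cdot,w)$ over the corners of $C$. If $|s|=1$, then $\Delta_{[z,z']}f(w)=f(z',w)-f(z,w)$. Increments add up when a box is subdivided. A \emph{model} is a Borel function $f$ whose increments are bounded functions of $w$. This includes all bounded and all Lipschitz Borel functions. A \emph{grid} $\Pi$ cuts $R$ into finitely many boxes by partitioning each edge.

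\begin{definition}[Accumulated local effects, after \cite{apley}]\label{def:ale}
The uncentered effect on a grid $\Pi$ is
\[
 \ale^\Pi(f,p)=\sum_{C\in\Pi}\frac1{|C|}\int_C\int\Delta_Cf(w)\,q_z(w)\,dw\,dz .
\]
Its limit over grids ordered by refinement, when it exists, is $\ale(f,p)$. We write $\mD^\Pi(f;p,\tp)=|\ale^\Pi(f,p)-\ale^\Pi(f,\tp)|$, and $\mD(f;p,\tp)$ for the same distance between the limits.
\end{definition}

Suprema of $\mD$ are taken over pairs for which both limits exist. A bound on $\mD^\Pi$ that holds for all grids also bounds $\mD$. The limit takes a familiar form in two cases, the first of which is the following.

\begin{assumption}\label{ass:ac}
There is a Borel function $h$ with $\Delta_Cf(w)=\int_Ch(z,w)\,dz$ for all $C$ and $w$, and $|h(z,w)|\le\bar h(z)$ for a finite function $\bar h$ integrable on $R$.
\end{assumption}

For $|s|=1$, Lipschitz models satisfy this with $h=\partial_zf$. Under Assumption~\ref{ass:ac} we recover the definition used in~\cite{source}:
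\begin{equation}\label{eq:ac}
 \ale(f,p)=\int_R\int h(z,w)\,q_z(w)\,dw\,dz .
\end{equation}
Indeed, $\ale^\Pi$ is this integral with $q_z$ replaced by its average $q^\Pi_z$ over the cell containing $z$. As the mesh tends to zero, $q^\Pi\to q$ in $L^1$. Hence $\|q^\Pi_z-q_z\|_1$, which is at most $2$, tends to zero in measure, and dominated convergence applies.

The second case is a tree ensemble with $|s|=1$. Here $f(\cdot,w)$ is a left-continuous step function on $R$, with jumps $J_j(w)$ at thresholds $t_1<\dots<t_M$ in $(a,x)$. If $z\mapsto q_z$ is $L^1$-continuous at the thresholds, then
\begin{equation}\label{eq:tree}
 \ale(f,p)=\sum_{j=1}^M\int J_j(w)\,q_{t_j}(w)\,dw .
\end{equation}

\section{Theoretical analysis}

We consider three kinds of perturbation $p\to\tp$: one that is small in every conditional distribution (Section~\ref{sec:cond}), one that is small only jointly (Section~\ref{sec:joint}), and one that is small jointly and preserves log-concavity (Section~\ref{sec:lc}).

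\subsection{Robustness to conditional perturbation}\label{sec:cond}

Take the XOR model $f(z,w)=\one_{zw>0}$, which serves in~\cite{source} to illustrate partial dependence, and let $R=[-1,1]$. If $q_z$ is $L^1$-continuous at $0$, then
\[
 \ale(f,p)=\bbP(W>0\mid Z=0)-\bbP(W<0\mid Z=0).
\]
Among such distributions the effect moves by at most $2\dtv(q_0,\tq_0)$, although $L=\infty$. The factor $2$ measures how much the jump of $f$ varies with $w$. This suggests the following quantity.

\begin{definition}[Interaction variation]
$V(f)=\sup_\Pi\sum_{C\in\Pi}\osc(\Delta_Cf)\in[0,\infty]$.
\end{definition}

\begin{theorem}\label{th:constant}
Let $f$ be any model, $|s|\ge1$ and $\delta\in(0,1]$. If $\dtv(q_z,\tq_z)\le\delta$ for a.e.\ $z\in R$, then $\mD^\Pi(f;p,\tp)\le V(f)\,\delta$ for every grid. Over all such pairs of densities,
\[
 \sup_{p,\tp}\mD(f;p,\tp)=V(f)\,\delta .
\]
\end{theorem}

\begin{proof}
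Applying~\eqref{eq:osc} to each term in Definition~\ref{def:ale} gives the upper bound.

For the lower bound, fix a grid $\Pi_0$ and $\eta>0$. Choose densities $u_C^+$ and $u_C^-$ concentrated where $\Delta_Cf$ is near its essential supremum and infimum, so that
\[
 \sum_{C\in\Pi_0}\int\Delta_Cf\,(u_C^+-u_C^-)\ge\sum_{C\in\Pi_0}\osc(\Delta_Cf)-\eta .
\]
Let $Z$ be uniform on $R$ under both laws. For $z\in C$, put $q_z=u^-_C$ and $\tq_z=(1-\delta)u_C^-+\delta u_C^+$. Since increments add up, neither grid sum changes when $\Pi_0$ is refined. So both limits exist, and they differ by $\delta$ times the left-hand side above. Let $\eta\to0$ and take the supremum over $\Pi_0$. \qed
\end{proof}

A bound of the form~\eqref{eq:source} thus holds for a model \emph{if and only if} $V(f)<\infty$.

\begin{remark}\label{rem:V}
Let $|s|=1$. An $L$-Lipschitz model has $V(f)\le2L(x-a)$, which recovers~\eqref{eq:source}. Adding $f_1(z)+f_2(w)$ to the model leaves $V(f)$ unchanged, so only interactions count. A tree ensemble has $V(f)=\sum_j\osc J_j$, because $\osc$ is subadditive and a fine grid separates the thresholds. With $|f|\le B$, this sum can reach $4BM$. The single oblique split $\one_{z>w}$ has $V(f)=\infty$.
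\end{remark}

\subsection{Robustness to joint perturbation}\label{sec:joint}

An adversary who replaces a fraction $\eps$ of the data is constrained only by $\dtv(p,\tp)\le\eps$. Under Assumption~\ref{ass:ac}, define
\[
 v(z)=\osc h(z,\cdot),\qquad r(z)=\one_R(z)\,\frac{v(z)}{m(z)} .
\]
The ratio $r$ is the strength of the interaction per unit of data. Let $\rho$ be the nonincreasing function on $(0,1)$ that has the same distribution as $r(Z)$ under $p$. It is integrable, since $\bbE\,r(Z)=\int_Rv<\infty$.

\begin{theorem}\label{th:joint}
Let $|s|\ge1$ and $\eps\in(0,1)$. Fix a model satisfying Assumption~\ref{ass:ac} and a marginal density $m$. The supremum of $\mD(f;p,\tp)$ over all $p$ with marginal $m$ and all $\tp$ with $\dtv(p,\tp)\le\eps$ equals
\[
 \Omega(\eps)=\int_0^\eps\rho(u)\,du+\inf_{\lambda>0}\Big\{\lambda\eps+\int_\eps^1\big(\sqrt{\rho(u)}-\sqrt\lambda\big)_+^2\,du\Big\}.
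\]
In particular, $\Omega(\eps)\le2\int_0^\eps\rho$ and $\Omega(\eps)\le(2\eps-\eps^2)\esssup r$.
\end{theorem}

\begin{proof}
Put $\psi(r)=(\sqrt r-\sqrt\lambda)_+^2$. Elementary calculus gives
\begin{equation}\label{eq:legendre}
 \psi(r)=\max_{\gamma\ge0}\Big\{\frac{r\gamma}{1+\gamma}-\lambda\gamma\Big\},
 \quad\text{attained at }\gamma=\big(\sqrt{r/\lambda}-1\big)_+ .
\end{equation}

\emph{Upper bound.} The relative masses removed and added at $z$ are
\[
 \alpha(z)=\frac1{m(z)}\int(p-\tp)_+\,dw\in[0,1],\qquad
 \beta(z)=\frac1{m(z)}\int(\tp-p)_+\,dw .
\]
Both have expectation at most $\eps$ under $p$, and $\tm=m(1-\alpha+\beta)$. The overlap $o=\int\min(p,\tp)\,dw=m(1-\alpha)$ is at most $\min(m,\tm)$. Hence $\delta(z)=\dtv(q_z,\tq_z)$ satisfies, on $R$,
\[
 1-\delta\ge\frac{o}{\max(m,\tm)}\ge\frac{o^2}{m\tm}=\frac{(1-\alpha)^2}{1-\alpha+\beta}.
\]
For $\alpha<1$, this reads $\delta\le\alpha+(1-\alpha)\frac\gamma{1+\gamma}$ with $\gamma=\beta/(1-\alpha)$. By~\eqref{eq:legendre},
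\[
 r\delta\le r\alpha+(1-\alpha)\psi(r)+\lambda\beta=\psi(r)+\alpha\,\phi(r)+\lambda\beta,
 \qquad \phi(r)=r-\psi(r),
\]
and this is also true for $\alpha=1$. The function $\phi$ is nonnegative and nondecreasing. With $c=\phi(\rho(\eps))$ we have $\alpha\phi(r)\le(\phi(r)-c)_++c\alpha$, so $\bbE[\alpha\phi(r)]\le\int_0^\eps\phi(\rho)$. By~\eqref{eq:osc} and~\eqref{eq:ac},
\[
 \mD\le\int_Rr\delta\,m\,dz\le\int_0^1\psi(\rho)+\int_0^\eps\phi(\rho)+\lambda\eps
 =\int_0^\eps\rho+\int_\eps^1\psi(\rho)+\lambda\eps .
\]
Thus $\mD\le\Omega(\eps)$. The two simpler bounds follow by taking $\lambda\downarrow\rho(\eps)$ and $\lambda\downarrow(1-\eps)^2\esssup r$.

\emph{Lower bound.} As $Z$ has a density, there is a set $S$ of probability $\eps$ with $\{r>\rho(\eps)\}\subset S\subset\{r\ge\rho(\eps)\}$. Fix $\eta>0$. For $z\in R$, let $u_z^+$ be the standard Gaussian density conditioned on $h(z,\cdot)$ being within $\eta$ of its essential supremum. Define $u_z^-$ likewise from the infimum. Outside $R$, let both be standard Gaussian. Put $p=m\,u^-$.

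If $r=0$ almost surely off $S$, then $\Omega(\eps)=\int_0^\eps\rho$. Replacing $u^-$ by $u^+$ on $S$ attains this value as $\eta\to0$.

Otherwise, put $\gamma=(\sqrt{r/\lambda}-1)_+\one_{S^c}$. Its expectation is continuous in $\lambda$ and runs from $\infty$ to $0$, so we can choose $\lambda$ with $\bbE\gamma=\eps$. For $\theta\in(0,1)$, let
\[
 \tp=m\,\big[\one_{S^c}\,u^-+\big(\theta\one_S+(1-\theta)\gamma\big)u^+\big].
\]
This is a density with positive marginal on $R$, and it shares mass $1-\eps$ with $p$. The weight of $u_z^+$ in $\tq_z$ is $1$ on $S$, and tends to $\gamma/(1+\gamma)$ off $S$ as $\theta\to0$. So, as $\eta,\theta\to0$, formulas~\eqref{eq:ac} and~\eqref{eq:legendre} give
\[
 \mD\to\bbE[r\one_S]+\bbE\Big[\frac{r\gamma}{1+\gamma}\Big]
 =\int_0^\eps\rho+\int_\eps^1\psi(\rho)+\lambda\eps\ge\Omega(\eps).
\]
\qed
\end{proof}

For $|s|=1$, an $L$-Lipschitz model and $m\ge\kappa$ on $R$, the change is at most $2L(2\eps-\eps^2)/\kappa$. From the same information, \eqref{eq:source} gives only $2L(x-a)$, whatever $\eps$ is. The optimal attack deletes data where $r$ is largest and inserts almost all of the new data at other values of $z$.

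\begin{remark}\label{rem:treejoint}
Trees violate Assumption~\ref{ass:ac}, and their worst case is $V(f)$ for every $\eps>0$. By~\eqref{eq:tree}, it is enough to switch $q_z$ from a near-minimizer to a near-maximizer of $\int J_jq_z$ in a tiny neighborhood of each threshold.
\end{remark}

\subsection{Robustness of all bounded models}\label{sec:lc}

By Remarks~\ref{rem:V} and~\ref{rem:treejoint}, a guarantee for all bounded models has to come from the data. From now on $|s|=1$, and $F$ and $\sigma^2$ are the distribution function and the variance of $Z$ under $p$.

\begin{assumption}\label{ass:lc}
The densities $p$ and $\tp$ are log-concave on $\bbR^d$. For some $\tau\in(0,\frac14]$, we have $F(a)\ge\tau$ and $F(x)\le1-\tau$.
\end{assumption}

For example, $\tp$ may result from a log-concave $p$ by selection on a convex set, exponential tilting, an invertible affine map, or added Gaussian noise. It need not be continuous.

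\begin{definition}[Conditional Fisher information]
Let $p$ be log-concave and let $U$ be the interior of $\{m>0\}$. If $q(\cdot,w)$ is continuous on $U$ for a.e.\ $w$, put
\[
 \mJ=\sigma^2\,\bbE\big[(\partial_z\log q(Z,W))^2\big].
\]
Otherwise, put $\mJ=\infty$.
\end{definition}

The number $\mJ$ depends only on the original density. It vanishes when $Z$ and $W$ are independent. For a Gaussian with covariance $\Sigma$, the number $1+\mJ=\Sigma_{ss}(\Sigma^{-1})_{ss}$ is the variance inflation factor of the explained feature.

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:lc}, let $\dtv(p,\tp)\le\eps$ with $0<\eps\le\tau/8$. For every Borel function $f$ with $|f|\le B$ and every grid $\Pi$,
\begin{equation}\label{eq:main}
 \mD^\Pi(f;p,\tp)\le\frac{C_0B}{\tau}\sqrt{\Big(\mJ+\frac1\tau\Big)\,\eps},
\end{equation}
where $C_0$ is an absolute constant. One can take $C_0=10^4$.
\end{theorem}

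We use two published facts. Marginals of log-concave functions are log-concave~\cite{prekopa}; in particular, so are $m$, $F$ and $1-F$. A log-concave density on $\bbR$ with variance $\sigma^2$ is at most $1/\sigma$~\cite[Lemma~5.5]{lovasz}.

For an integrable function $\varphi$ on $\bbR$, let $\var\varphi$ be the total variation norm of its distributional derivative $D\varphi$, jumps included. Then $\|\varphi\|_\infty\le\frac12\var\varphi$, with equality for log-concave $\varphi$. For integrable $g$ on $\bbR^d$, put
\[
 N(g)=\int\var g(\cdot,w)\,dw .
\]
The next lemma is known, and we include a short proof.

\begin{lemma}[Krugova \cite{krugova}]\label{lem:krugova}
A log-concave density $p$ has $N(p)<\infty$, and for $t>0$,
\[
 1-\tfrac t2N(p)\le O_p(t):=\iint\min\{p(z,w),p(z+t,w)\}\,dz\,dw\le e^{-tN(p)/2}.
\]
\end{lemma}

\begin{proof}
The set $\{z:p(z,w)>y\}$ is an interval, of length $\ell(w,y)$, say. Hence $1-O_p(t)=\iint\min\{t,\ell(w,y)\}\,dy\,dw$, with $y$ ranging over $(0,\infty)$. As $t\downarrow0$, the ratio $(1-O_p(t))/t$ therefore increases to $\int\|p(\cdot,w)\|_\infty dw=N(p)/2$. This gives the first inequality. By~\cite{prekopa}, $O_p$ is log-concave, and $O_p(0)=1$. So for $0<t'<t$,
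\[
 \frac{\log O_p(t)}t\le\frac{\log O_p(t')}{t'}\le-\frac{1-O_p(t')}{t'} .
\]
Letting $t'\downarrow0$ gives the second inequality. Finally, $O_p(t)>0$ for small $t$, so $N(p)$ is finite. \qed
\end{proof}

The key step is that two log-concave densities which are close in $L^1$ have close derivatives, provided that one of them is regular.

\begin{lemma}\label{lem:gradient}
Let $p,\tp$ be log-concave densities on $\bbR^d$ with $\dtv(p,\tp)\le\eps$, where $0<\eps\le\frac1{16}$. Suppose that $p(\cdot,w)$ is continuous on $\bbR$ for a.e.\ $w$ and that $I=\int_{p>0}(\partial_zp)^2/p$ is finite. Then
\[
 N(p-\tp)\le18\sqrt{I\eps}.
\]
\end{lemma}

\begin{proof}
A continuous, integrable, log-concave function on $\bbR$ is absolutely continuous, and so is its square root. Hence $0<N(p)=\int|\partial_zp|\le\sqrt I$. Put $t=2\sqrt{\eps/I}$.

\emph{Step 1: a stable minorant of the derivative.} For $u,v\ge0$, let $H(u,v)=u(1-u/v)$ if $v>u$, and $H(u,v)=0$ otherwise. This function is continuous, and off the diagonal its partial derivatives lie in $[-1,1]$. Define
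\[
 G^\pm g(z,w)=t^{-1}H\big(g(z,w),\,g(z\pm t,w)\big).
\]
Since $H$ is $1$-Lipschitz in each argument,
\begin{equation}\label{eq:Gstable}
 \|G^+p-G^+\tp\|_1+\|G^-p-G^-\tp\|_1\le4\|p-\tp\|_1/t\le8\eps/t .
\end{equation}
Let $\varphi$ be log-concave on $\bbR$ and differentiable at $z$. If $\varphi(z\pm t)>\varphi(z)>0$, then
\[
 1-\frac{\varphi(z)}{\varphi(z\pm t)}\le\log\frac{\varphi(z\pm t)}{\varphi(z)}\le\pm t\,\frac{\varphi'(z)}{\varphi(z)} .
\]
Thus $0\le G^\pm\varphi\le(\varphi')_\pm$ a.e., and both measures $(D\varphi)_\pm-G^\pm\varphi\,dz$ are nonnegative. For $g\in\{p,\tp\}$, it follows that
\[
 \int\big\|Dg(\cdot,w)-(G^+g-G^-g)(\cdot,w)\,dz\big\|\,dw\le\Gamma(g):=N(g)-\int(G^+g+G^-g),
\]
where $\|\cdot\|$ is the total variation norm. By the triangle inequality and~\eqref{eq:Gstable},
\[
 N(p-\tp)\le\Gamma(p)+\Gamma(\tp)+\frac{8\eps}t,\qquad
 \Gamma(\tp)\le\Gamma(p)+N(\tp)-N(p)+\frac{8\eps}t .
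\]
Together these give
\begin{equation}\label{eq:three}
 N(p-\tp)\le2\Gamma(p)+\big(N(\tp)-N(p)\big)+16\eps/t .
\end{equation}

\emph{Step 2: the minorant is accurate for $p$.} We have
\[
 H(u,v)+H(v,u)=|u-v|-\frac{(u-v)^2}{\max(u,v)}\ge|u-v|-4(\sqrt u-\sqrt v)^2 ,
\]
with $0/0=0$. Insert $u=p(z,w)$ and $v=p(z+t,w)$, and integrate. The left-hand side becomes $t\int(G^+p+G^-p)$. By Lemma~\ref{lem:krugova},
\[
 \int|u-v|=2(1-O_p(t))\ge2\big(1-e^{-tN(p)/2}\big)\ge tN(p)-t^2I/4 .
\]
By Cauchy--Schwarz, $4\int(\sqrt u-\sqrt v)^2\le4t^2\int(\partial_z\sqrt p)^2=t^2I$. Therefore $\Gamma(p)\le\frac54tI$.

\emph{Step 3: $\tp$ has little extra variation.} The number $1-O_p(t)$ is the total variation distance between $p$ and its translate. By the triangle inequality and Lemma~\ref{lem:krugova},
\[
 O_{\tp}(t)\ge O_p(t)-2\eps\ge1-y,\qquad y:=\tfrac t2N(p)+2\eps\le\sqrt\eps+2\eps\le\tfrac32\sqrt\eps\le\tfrac38 .
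\]
Now apply Lemma~\ref{lem:krugova} to $\tp$ and use $-\log(1-y)\le y+y^2$:
\[
 N(\tp)\le\frac2t(y+y^2)\le N(p)+\frac{17\eps}{2t}.
\]
Substituting Steps 2 and 3 into~\eqref{eq:three} gives $N(p-\tp)\le\frac52tI+\frac{49\eps}{2t}=\frac{69}4\sqrt{I\eps}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
We may assume $\mJ<\infty$. Put
\[
 \Lambda=\sigma^{-1}\sqrt{(\mJ+1/\tau)\,\eps},\qquad j(z)=\int_{q>0}\frac{(\partial_zq)^2}{q}\,dw,
\]
so that $\int mj=\mJ/\sigma^2$.

\emph{Step 1: integration by parts.} Let $f^\Pi(\cdot,w)$ interpolate $f(\cdot,w)$ linearly between the grid points, and extend it by constants outside $R$. Then $|f^\Pi|\le B$, and $\partial_zf^\Pi=\Delta_Cf/|C|$ on the cell $C$. Integrating by parts in $z$,
\begin{equation}\label{eq:parts}
 \mD^\Pi=\Big|\iint\partial_zf^\Pi\cdot\one_R\,(q-\tq)\,dz\,dw\Big|\le B\,N\big(\one_R(q-\tq)\big).
\end{equation}

\emph{Step 2: both marginals are large on $R$.} Let $\tilde F$ be the distribution function of $\tm$. By log-concavity, $\tm/\tilde F$ is nonincreasing and $\tm/(1-\tilde F)$ is nondecreasing on the support. Comparing $z$ with points on its right and on its left gives
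\[
 \tm(z)\ge\min\{\tilde F(z),1-\tilde F(z)\}\,\|\tm\|_\infty .
\]
On $R$, the minimum is at least $\tau-\eps\ge7\tau/8$. By Chebyshev's inequality, some interval of length $4\sigma$ has $m$-mass at least $\frac34$, and so $\tm$-mass at least $\frac34-\frac1{32}$. Hence $\|\tm\|_\infty\ge23/(128\sigma)$. The same reasoning applies to $m$, and we get
\[
 m,\ \tm\ge\kappa:=\frac{\tau}{7\sigma}\quad\text{on }R .
\]

\emph{Step 3: localization.} The marginal $m$ may jump at the ends of its support, so we reweight before using Lemma~\ref{lem:gradient}. Let $T=\min(F,1-F)$ and $\chi=\min(1,T/\tau)^2$. The function $\chi$ is continuous, log-concave, equal to $1$ on $R$, and zero outside $U$. Put
\[
 p_*=\chi p/A,\qquad\tp_*=\chi\tp/\tilde A,
\]
where $A,\tilde A\le1$ are normalizing constants and $A\ge1-2\tau\ge\frac12$. These densities are log-concave. On $R$, their conditionals are still $q$ and $\tq$, and their marginals $m_*,\tm_*$ are at least $\kappa$. Since $\int\chi\min(p,\tp)\ge\max(A,\tilde A)-\eps$, we have
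\[
 \dtv(p_*,\tp_*)\le\eps/\max(A,\tilde A)\le2\eps\le\tfrac1{16}.
\]
A log-concave density is bounded, so $p_*(\cdot,w)$ is continuous on $\bbR$ for a.e.\ $w$.

The monotonicity used in Step 2 gives $-m/(1-F)\le(\log m)'\le m/F$ a.e.\ on $U$. Also $|(\log\chi)'|\le2m/T$ and $m\le1/\sigma$. Hence $|(\log m_*)'|\le3/(\sigma T)$. As $T(Z)$ is uniform on $[0,\frac12]$,
\[
 \int\big((\log m_*)'\big)^2m_*\le\frac{18}{\sigma^2}\,\bbE\big[\max(T(Z),\tau)^{-2}\big]\le\frac{72}{\sigma^2\tau}.
\]
Moreover, $\int m_*j\le2\mJ/\sigma^2$ and $\partial_z\log p_*=(\log m_*)'+\partial_z\log q$. So the Fisher information $I$ of $p_*$ satisfies
\[
 I\le\sigma^{-2}\big(\sqrt{72/\tau}+\sqrt{2\mJ}\big)^2\le74\,\sigma^{-2}(\mJ+1/\tau).
\]
For $g=p_*-\tp_*$, Lemma~\ref{lem:gradient} now yields $N(g)\le18\sqrt{148}\,\Lambda\le220\Lambda$.

\emph{Step 4: from joint to conditional densities.} Let $e=m_*-\tm_*=\int g\,dw$. Then $\var e\le N(g)$ and $\|e\|_1\le4\eps$. With $u=\one_R/\tm_*$, we have the identity
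\begin{equation}\label{eq:split}
 \one_R\,(q-\tq)=u\,g-u\,e\,q .
\end{equation}
On $R$, the function $u$ is convex with values in $(0,1/\kappa]$. Counting its two jumps, $\var u\le4/\kappa$. For every integrable $\varphi$ on $\bbR$, it follows that
\begin{equation}\label{eq:product}
 \var(u\varphi)\le\|u\|_\infty\var\varphi+\|\varphi\|_\infty\var u\le\frac3\kappa\var\varphi .
\end{equation}
So $N(ug)$ and $\var(ue)$ are both at most $660\Lambda/\kappa$.

For a.e.\ $w$, the function $q(\cdot,w)$ is absolutely continuous near $R$, and hence $D(ueq)=q\,D(ue)+ue\,\partial_zq\,dz$. Using $\int q_z\,dw=1$ and $\int|\partial_zq|\,dw\le\sqrt j$, we obtain
\[
 N(ueq)\le\var(ue)+\int_R\frac{|e|}{\tm_*}\sqrt j\,dz .
\]
Because $|e|\le\max(m_*,\tm_*)$, we have $e^2/(\tm_*^2m_*)\le|e|/\kappa^2$ on $R$. By Cauchy--Schwarz,
\[
 \int_R\frac{|e|}{\tm_*}\sqrt j\,dz\le\Big(\frac{\|e\|_1}{\kappa^2}\int m_*j\Big)^{1/2}\le\frac{\sqrt{8\eps\mJ}}{\kappa\sigma}\le\frac{3\Lambda}\kappa .
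\]
By~\eqref{eq:split}, $N(\one_R(q-\tq))\le1323\Lambda/\kappa=9261\,\sigma\Lambda/\tau$. With~\eqref{eq:parts}, this proves the theorem. \qed
\end{proof}

Theorem~\ref{th:main} makes the same assumption on the model as the bound for partial dependence in~\cite{source}. It covers forests of any size, oblique splits and nearest-neighbor rules.

\begin{remark}
For a.e.\ $z\in R$, we have $\|q_z-\tq_z\|_1\le\frac12N(\one_R(q-\tq))$. So at a.e.\ $z\in R$, the right-hand side of~\eqref{eq:main} also bounds the change in the conditional dependence $\int f(z,w)q_z(w)\,dw$, which~\cite{source} controls only through $\dtv(q_z,\tq_z)$.
\end{remark}

\begin{remark}
In~\cite{apley}, the points $z\in C$ are weighted by the law of $Z$ given $Z\in C$, whereas Definition~\ref{def:ale} weights them uniformly. If $m$ is continuous and positive on $R$, the largest total variation distance between the two weightings tends to zero with the mesh. By~\eqref{eq:osc}, the two grid sums differ by at most this distance times $\sum_C\osc_{z\in C}\int\Delta_Cf\,q_z$. This sum is at most $V(f)$, and for $|f|\le B$ it is at most $2BN(\one_Rq)$. The latter is finite for both densities under Assumption~\ref{ass:lc} with $\eps\le\tau/8$, by Lemma~\ref{lem:krugova} and the argument for~\eqref{eq:product}. Whenever either bound is finite, the two conventions have the same limit.
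\end{remark}

\section{Worst-case examples}

We now construct perturbations showing that Theorem~\ref{th:main} has the right order and that its hypotheses are needed.

\subsection{Optimality of the rate}

\begin{theorem}\label{th:lower}
Let $p$ be any Gaussian density on $\bbR^d$, $d\ge2$, let $a,x$ be the lower and upper quartiles of $Z$, and let $0<\eps\le\frac1{32}$. There are a log-concave $\tp$ with $\tm=m$ and $\dtv(p,\tp)\le\eps$, and a model with $|f|\le B$, such that
\[
 \mD(f;p,\tp)\ge\tfrac15B\sqrt{(1+\mJ)\,\eps}.
\]
The model can be chosen to be smooth and Lipschitz, or to be a decision tree.
\end{theorem}

\begin{proof}
After separate affine changes of $Z$ and $W$, we may assume that $(Z,Y,W_2,\dots,W_{d-1})$ is standard Gaussian, where $Y=W_1-bZ$ and $b=\sqrt\mJ$. Then $R=[-z_0,z_0]$ with $z_0>0.674$. Writing $y=w_1-bz$, put
\[
 \tp=p\,(1+\theta\xi),\qquad\xi=\sin(ky)\cos(kz),\qquad\theta=2\eps,\qquad k=\frac1{2\sqrt\eps}.
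\]
Since $\xi$ is odd in $y$, the function $\tp$ is a density with marginal $m$, and $\dtv(p,\tp)\le\theta/2=\eps$. In the coordinates $(z,y)$, the Hessian of $\xi=\frac12\sin k(y+z)+\frac12\sin k(y-z)$ has norm at most $k^2$. So the eigenvalues of the Hessian of $\log(1+\theta\xi)$ are at most $\theta k^2/(1-\theta)<1$, and $\tp$ is log-concave.

Take $f=B\cos k(y-z)$. At fixed $w$, we have $\partial_zf=Bk(1+b)\sin k(y-z)$. By~\eqref{eq:ac} and the symmetry of $Y$,
\begin{align}
 \mD(f;p,\tp)&=B\theta k(1+b)\,\bbE[\sin^2kY]\int_{-z_0}^{z_0}\cos^2kz\,dz\notag\\
 &=B\theta k(1+b)\,\frac{1-e^{-2k^2}}2\Big(z_0+\frac{\sin2kz_0}{2k}\Big).\label{eq:wave}
\end{align}
Here $\theta k=\sqrt\eps$ and $k\ge\sqrt8$, so $\mD\ge0.24\,B\sqrt{(1+\mJ)\eps}$.

To obtain a tree, return to the original coordinates. Round $z$ in $f(z,w)$ to the nearest point of a grid $\Pi$. The new model jumps by $\Delta_Cf$ at the midpoint of each cell $C$. Since $f$ is Lipschitz and $q_z,\tq_z$ are uniformly $L^1$-continuous on $R$, both effects~\eqref{eq:tree} tend to those of $f$ as the mesh tends to zero. Fix a fine grid. Then approximate the finitely many functions $f(z,\cdot)$ at grid points by axis-parallel step functions bounded by $B$, in $L^1$ of the finitely many densities occurring in~\eqref{eq:tree}. The result is a tree, and the total loss can be made smaller than the gap between $0.24$ and $\frac15$. \qed
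\end{proof}

With $\tau=\frac14$, Theorems~\ref{th:main} and~\ref{th:lower} show that the worst case at \emph{every} Gaussian has order $B\sqrt{(1+\mJ)\eps}$, up to absolute constants. The same rate describes what can be recovered when the poisoned distribution is arbitrary.

\begin{corollary}\label{cor:poison}
(i) Let $p,\tau,R$ be as in Assumption~\ref{ass:lc}, and let $\mu$ be any probability measure with $\dtv(p,\mu)\le\eps\le\tau/24$. Let $\hat p$ be a log-concave density with $\dtv(\hat p,\mu)\le2\eps$, for instance a near-minimizer of this distance. Then~\eqref{eq:main} holds with $\hat p$ and $3\eps$ in place of $\tp$ and $\eps$.

(ii) Let $K\ge2$ and $0<\eps\le\frac1{32}$. Every rule that estimates $\ale(f,p)$ from $(f,\mu)$ errs by at least $B\sqrt{K\eps}/15$ for some smooth $f$ with $|f|\le B$, some log-concave $p$ with quartiles $a,x$ and $1+\mJ\le K$, and some $\mu$ with $\dtv(p,\mu)\le\eps$.
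\end{corollary}

\begin{proof}
Part (i) follows from $\dtv(p,\hat p)\le3\eps$. For (ii), take $p,\tp,f$ from Theorem~\ref{th:lower} with $1+b^2=K/2$. We have $\partial_z\log\tq=by+\partial_z\log(1+\theta\xi)$. The last term has absolute value at most $\theta k(1+b)/(1-\theta)\le0.19(1+b)$, and $Y$ has second moment $1$ under $\tp$. Hence
\[
 \sqrt{1+\tilde\mJ}\le\sqrt{1+b^2}+0.19(1+b)\le\sqrt K .
\]
Both $p$ and $\tp$ are thus admissible clean densities for $\mu=\tp$. Their effects differ by at least $\frac15B\sqrt{K\eps/2}$, so the rule errs by at least half of this amount on one of them. \qed
\end{proof}

\subsection{Necessity of the assumptions}

\begin{proposition}
No bound that tends to zero with $\eps$, uniformly over $|f|\le B$, remains true if Theorem~\ref{th:main} is relaxed by allowing (i) a density $\tp$ that is not log-concave, or (ii) $\mJ=\infty$, or (iii) $|s|=2$.
\end{proposition}

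\begin{proof}
(i) In~\eqref{eq:wave}, keep $\theta=2\eps$ fixed and let $k\to\infty$. Then $\mD\to\infty$.

(ii) Let $p$ be uniform on $\{0<z<1,\ 0<w-z<1\}$, and let $\tp$ be its translate by $\eps$ in $w$. Take $f=B\varphi(w-z)$, where $\varphi$ is Lipschitz, $|\varphi|\le1$, $\varphi(0)=\varphi(1+\eps)=1$ and $\varphi(\eps)=\varphi(1)=-1$. By~\eqref{eq:ac}, the two effects are $2B(x-a)$ and $-2B(x-a)$.

(iii) Let $p$ be standard Gaussian on $\bbR^3$ and $\xi=\sin(kw)\cos k(z_1+z_2)$. Put $\tp=p(1+\theta\xi)$ with $\theta=2\eps$ and $k^2=1/(6\theta)$. The Hessian of $\xi$ has norm at most $3k^2$, so $\tp$ is log-concave for $\theta\le\frac12$. For $f=B\xi$, we have $h=\partial_{z_1}\partial_{z_2}f=-k^2B\xi$. Hence $\mD=\frac B6\int_R\bbE[\xi^2\mid Z=z]\,dz$, which tends to $B|R|/24$ as $\eps\to0$. \qed
\end{proof}

\section{Conclusion}

The Lipschitz constant in the robustness bound for ALE can be removed in two ways. If the data are arbitrary, its exact replacement is the interaction variation of the model. If the model is merely bounded and the data are log-concave, the worst-case change is governed by $B\sqrt{(1+\mJ)\eps}$ in every dimension. Interactions thus determine how vulnerable a given model is, while feature dependence determines how vulnerable the worst model can be.

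\paragraph{Limitations and future work.} The results concern uncentered effects at the population level, and we report no experiments. The constant in Theorem~\ref{th:main} is large, so that theorem identifies a rate and is not yet a numerical certificate. We do not claim that its dependence on $\tau$ is optimal. Corollary~\ref{cor:poison} does not provide an efficient way of finding $\hat p$. Multimodal data, and grids that are recomputed from a poisoned sample, remain to be studied.

\end{document}
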